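# A Short Proof of the Learning Bound for Process Monitoring with Deep Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the statistical learning bound of Song, Sun, Kayitmazbatir and Jin (2025) for Deep Canonical Correlation Analysis (DCCA) trained on finite windows. The correlation score is the value of a constrained maximization problem, and a feasible point for one covariance matrix becomes feasible for another after multiplication by a scalar. This observation yields the Lipschitz continuity of the score and, with one variance computation, its finite-window bias. No perturbation theory for matrix square roots, matrix Bernstein inequality or $\epsilon$-net is needed. The main theorem and its extension to abnormal samples follow under weaker hypotheses, with every error term at most its original size.

*Keywords:* Deep canonical correlation analysis, Generalization bound, In-situ process monitoring.

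## 1 Introduction

In additive manufacturing, process signals such as optical spectra are available during production, whereas quality data such as CT scans arrive only afterwards. Song et al. (2025) link the two through DCCA (Andrew et al., 2013). They train a pair of networks on $N_0$ windows of $n$ observations each, so as to maximize the average canonical correlation within a window. Their main guarantee, Theorem 3, compares the expected score of the trained networks with the best population score in the class. Their Theorem 4 extends it to training with abnormal samples.

The difficulty is that the score $\|\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}\|_*$ is nonlinear in the covariance matrix, so its estimate from a window is biased. One line of work handles this by matrix concentration under lower bounds on the sample eigenvalues. For instance, Wang et al. (2016) use the matrix Bernstein inequality for minibatch DCCA, and Arora et al. (2017) use it for stochastic CCA. The proof of Song et al. (2025), the only proof of their bound known to us, belongs to this line. A second line measures covariance errors relative to the population covariance. Gao et al. (2019) do so through a perturbation theorem for the matrix square root. Han et al. (2026) control the empirical whitening matrices, and dispose of large errors by noting that canonical correlations are at most one.

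These works control an entire matrix, but the learning bound needs only an optimal value. We therefore compare the population and sample maximization problems directly. The table shows the effect on the proof.

| Step | Song et al. (2025) | This paper |
|---|---|---|
| Lipschitz continuity | Separate bounds for Gram matrices, inverses, square roots, the trace norm and products | Rescaling a feasible point (Lemma A.1) |
| Error of one window | Three-term matrix expansion and three matrix Bernstein bounds | The same lemma and one variance computation |
| Uniformity over networks | Compactness, an $\epsilon$-net and a union bound | Not needed, since the bias bound is deterministic |
| Finite training set | Symmetrization, contraction and McDiarmid's inequality | The same tools, with contraction proved for vector-valued features |

The ingredients have precedents. Lemma A.1 is a variational form of multiplicative perturbation of singular values (Eisenstat and Ipsen, 1995), and Arora et al. (2017) use a related relaxation of the CCA constraints. Second-moment bounds for sample covariances appear in Fukumizu et al. (2007). The last row is standard learning theory (Bartlett and Mendelson, 2002), and its contraction argument is that of Maurer (2016), who extends Meir and Zhang (2003). Our contribution is the simplification in the first three rows. Beyond elementary linear algebra and probability, the only result used without proof is McDiarmid's inequality.

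Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

## 2 Methodology

### 2.1 Problem Formulation

Let $(x,y)\sim\mathcal P_0$ be a process signal and its quality measurement under normal conditions. Each $f$ in a class $\mathcal F$ is a pair of feature extractors, with output $z=f(x,y)=(u,v)\in\mathbb R^p\times\mathbb R^p$ and covariance matrix $\Sigma_f$. Subscripts $11$, $12$, $22$ denote the $p\times p$ blocks of a $2p\times2p$ matrix. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

A *window* $S$ consists of $n$ i.i.d. observations. Its features are the columns of $Z=f(S)\in\mathbb R^{2p\times n}$, with sample covariance
$$\hat\Sigma(Z)=\tfrac1n ZJZ^\top,\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^\top .$$
When the features have mean zero, we also allow $J=I$. Both conventions occur in Song et al. (2025). As usual, suprema and minimizers are assumed measurable.

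### 2.2 Deep Canonical Correlation Analysis

For a positive semidefinite $2p\times 2p$ matrix $\Sigma$, let $K(\Sigma)$ be the set of pairs $W=(W_1,W_2)$ of $p\times p$ matrices with $W_i^\top\Sigma_{ii}W_i\preceq I$ for $i=1,2$. Define
$$h(\Sigma)=\sup_{W\in K(\Sigma)}\operatorname{tr}(W_1^\top\Sigma_{12}W_2). \tag{1}$$

When the diagonal blocks are invertible, this is the usual score $\|T\|_*$ with $T=\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. Indeed, setting $A_i=\Sigma_{ii}^{1/2}W_i$ turns (1) into the maximum of $\operatorname{tr}(A_1^\top TA_2)$ over $\|A_i\|_2\le1$. In all cases $0\le h\le p$, because $0\in K(\Sigma)$ and $\Sigma\succeq0$ gives
$$2\operatorname{tr}(W_1^\top\Sigma_{12}W_2)\le\operatorname{tr}(W_1^\top\Sigma_{11}W_1)+\operatorname{tr}(W_2^\top\Sigma_{22}W_2)\le2p.$$

The population and window scores are
$$\rho_0(f)=h(\Sigma_f),\qquad H(Z)=H_{n,p}(Z)=h(\hat\Sigma(Z)).$$
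Since $h$ is scale invariant, the divisor $n$ in $\hat\Sigma$ may be replaced by $n-1$ without changing $H$.

### 2.3 DCCA-based Offline Model Training

Given a dataset $\mathcal D_0$ of $N_0$ independent windows, $\hat f$ minimizes
$$\mathcal L(f)=-\frac1{N_0}\sum_{S\in\mathcal D_0}H(f(S))$$
over $\mathcal F$. The expected loss is $R(f)=-\mathbb E_S H(f(S))$, and the theoretical loss is $\mathcal L^*(f)=-\rho_0(f)$. Song et al. (2025) write these as $\mathbb E[\mathcal L(f)]$ and $\mathbb E[\mathcal L^*(f)]$.

The Rademacher complexity of $\mathcal F$ is
$$\mathcal R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\langle E_i,f(S_i)\rangle, \tag{2}$$
where the $S_i$ are independent windows and all entries of the matrices $E_i$ are independent uniform signs. Song et al. (2025) state the definition only for real-valued classes. Equation (2) is its standard vector-valued form (Maurer, 2016), and Remark A.1 covers other readings.

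## 3 Theoretical Guarantees

Call a positive semidefinite matrix $\Sigma$ *$\lambda$-regular* if $\Sigma_{11},\Sigma_{22}\succeq\lambda I$.

**Assumption 1 (Regularity).** There are constants $B,\lambda,L>0$ such that:

(a) for every $f\in\mathcal F$, the features satisfy $\|u\|^2,\|v\|^2\le B$, and $\Sigma_f$ is $\lambda$-regular;

(b) $H$ is $L$-Lipschitz in the Frobenius norm on the set of feature windows $f(S)$.

The conditions of Song et al. (2025) imply this assumption with $\lambda=\lambda_{\min}$ and the same $L$, since a Lipschitz constant for the spectral norm is also one for the Frobenius norm. They assume in addition that every sample covariance is $\lambda$-regular. Under that condition, Appendix A.1 shows that (b) holds with the explicit constant
$$L_0=\frac p\lambda\sqrt{\frac{12B}{n}} .$$

Throughout, $\delta\in(0,1)$. The first result accounts for the finite training set and is Theorem 1 of Song et al. (2025).

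**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*
$$R(\hat f)\le\inf_{f\in\mathcal F}R(f)+4L\mathcal R_{N_0}(\mathcal F)+\sqrt{\frac{2p^2\log(1/\delta)}{N_0}} .$$

The second accounts for the finite window. It takes the place of their Theorem 2 and Corollary 1.

**Theorem 2 (Mean error of a window).** *Under Assumption 1(a), every $f\in\mathcal F$ satisfies*
$$\mathbb E\,\bigl|H(f(S))-\rho_0(f)\bigr|\le b_n:=\frac{pB}{\lambda}\left(\sqrt{\frac{12}{n}}+\frac{\sqrt6}{n}\right).$$

For comparison, the window error in Song et al. (2025) is
$$\xi(\delta)=Cp\left(\sqrt{\frac{2\log(6p/\delta)}{n}}+\frac{4\log(6p/\delta)}{3n}\right),\qquad C=\frac{B(\lambda+\lambda_{\max})}{\lambda^2}\ge\frac{2B}{\lambda},$$
where $\lambda_{\max}\ge\lambda$ bounds the eigenvalues from above. With an $\epsilon$-net of size $N_\epsilon\ge1$, their final bounds contain
$$\xi_0^*(\delta)=\xi(\delta/N_\epsilon)+2\epsilon,\qquad \xi^*(\delta)=(1+\beta)\,\xi\bigl(\delta/(2N_\epsilon)\bigr)+2\epsilon,$$
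where $\beta\in[0,1]$ is the weight of the abnormal samples introduced below. Because $\log6>3/2$, we have $\xi(\delta)\ge(2pB/\lambda)(\sqrt{3/n}+2/n)\ge b_n$. Hence, for every $\delta$ and every net,
$$b_n\le\xi_0^*(\delta),\qquad(1+\beta)b_n\le\xi^*(\delta). \tag{3}$$

Together, Theorems 1 and 2 give the main theorem.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$,*
$$R(\hat f)\le\inf_{f\in\mathcal F}\mathcal L^*(f)+b_n+4L\mathcal R_{N_0}(\mathcal F)+\sqrt{\frac{2p^2\log(1/\delta)}{N_0}} . \tag{4}$$
*In particular, on the same event, the bound in Theorem 3 of Song et al. (2025) holds:*
$$R(\hat f)\le\inf_{f\in\mathcal F}\mathcal L^*(f)+\xi_0^*(\delta/2)+4L\mathcal R_{N_0}(\mathcal F)+\sqrt{\frac{2p^2\log(2/\delta)}{N_0}} .$$

Suppose next that a dataset $\mathcal D_1$ of $N_1$ independent windows from an abnormal distribution $\mathcal P_1$ is available. It may depend on $\mathcal D_0$. The extended objective is
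$$\tilde{\mathcal L}(f)=\mathcal L(f)+\frac\beta{N_1}\sum_{S\in\mathcal D_1}H(f(S)),$$
with expectation $\tilde R(f)$ and minimizer $\tilde f$. The population score $\rho_1$ and the complexity $\mathcal R_{N_1}$ are computed under $\mathcal P_1$.

**Assumption 2 (Separability).** Some $f^\circ\in\mathcal F$ satisfies $\rho_0(f^\circ)-\rho_1(f^\circ)\ge cp$, where $c\in[0,1]$.

**Theorem 4.** *Let Assumption 1 hold for both distributions, and let Assumption 2 hold. With probability at least $1-\delta$,*
$$\tilde R(\tilde f)\le-cp+(1+\beta)b_n+4L\bigl(\mathcal R_{N_0}(\mathcal F)+\beta\mathcal R_{N_1}(\mathcal F)\bigr)+p\sqrt{2\log(2/\delta)}\bigl(N_0^{-1/2}+\beta N_1^{-1/2}\bigr).$$

By (3), this implies Theorem 4 of Song et al. (2025).

We end with a supplement that the four theorems do not use. The original requirement that every window be $\lambda$-regular cannot hold exactly for centered i.i.d. windows. With positive probability, all $n$ feature vectors fall in one small ball, and $\hat\Sigma$ is then nearly zero. For Theorem 3 it is enough to check regularity on the training data, and only for the trained network.

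**Proposition 1.** *Suppose only that Assumption 1(a) holds. With probability at least $1-\delta$, the following implication is true: if $\hat\Sigma(\hat f(S))$ is $\lambda$-regular for every $S\in\mathcal D_0$, then (4) holds with $L=L_0$.*

## 4 Conclusion

The learning bound of Song et al. (2025) needs only one perturbation estimate for canonical correlations, and that estimate follows from rescaling feasible projections. The rest is a variance computation and the usual analysis of empirical risk minimization. The resulting window error has no logarithmic factor and does not depend on $\delta$, $\lambda_{\max}$ or a covering number. The argument controls the score only, so questions about canonical directions still call for matrix estimates such as those cited in Section 1.

## A Proofs of Theoretical Results

### A.1 Lipschitz Continuity of the Score

**Lemma A.1.** *Let $\Sigma$ be $\lambda$-regular, let $\Sigma'$ be any positive semidefinite matrix of the same size, and put $\Delta=\Sigma'-\Sigma$. Then*
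$$|h(\Sigma')-h(\Sigma)|\le\frac p\lambda\Bigl(\max_i\|\Delta_{ii}\|_2+\|\Delta_{12}\|_2\Bigr)\le\kappa\|\Delta\|_F,\qquad\kappa=\sqrt{\frac32}\,\frac p\lambda .$$

*Proof.* Take the constraints from $\Sigma$ and the objective from $\Sigma'$:
$$m=\sup_{W\in K(\Sigma)}\operatorname{tr}(W_1^\top\Sigma'_{12}W_2)\ge0 .$$
Every $W\in K(\Sigma)$ has $\|W_i\|_2^2\le1/\lambda$, so $|m-h(\Sigma)|\le p\|\Delta_{12}\|_2/\lambda$.

Let $t=\max_i\|\Delta_{ii}\|_2/\lambda$, so that $(1-t)\Sigma_{ii}\preceq\Sigma'_{ii}\preceq(1+t)\Sigma_{ii}$. Division by $\sqrt{1+t}$ maps $K(\Sigma)$ into $K(\Sigma')$. If $t<1$, multiplication by $\sqrt{1-t}$ maps $K(\Sigma')$ into $K(\Sigma)$. Hence
$$(1-t)\,h(\Sigma')\le m\le(1+t)\,h(\Sigma'),$$
where the left inequality is trivial for $t\ge1$. Since $h\le p$, we get $|m-h(\Sigma')|\le pt$, which proves the first inequality. The second follows from $a+b\le\sqrt{3/2}\,\sqrt{a^2+2b^2}$. ∎

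Feature windows satisfy $\|Z\|_2\le\sqrt{2nB}$, so
$$\|\hat\Sigma(Z)-\hat\Sigma(Z')\|_F\le\frac{\|Z\|_2+\|Z'\|_2}{n}\|Z-Z'\|_F\le\sqrt{\frac{8B}{n}}\,\|Z-Z'\|_F. \tag{5}$$
On windows with $\lambda$-regular sample covariance, $H$ is therefore Lipschitz with constant $\kappa\sqrt{8B/n}=L_0$.

### A.2 Proof of Theorem 1

We use the inequality of McDiarmid (1989) in the following form. Let $\Phi$ be a function of $N$ independent variables that changes by at most $d$ when any one variable is changed. Then $\Phi\le\mathbb E\Phi+d\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Lemma A.2.** *Let $\ell$ be $L$-Lipschitz on the feature windows, with values in an interval of length $p$. For i.i.d. windows $S_1,\dots,S_N$, put $\Gamma(f)=\mathbb E\,\ell(f(S))-\frac1N\sum_i\ell(f(S_i))$. For each fixed $g\in\mathcal F$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Gamma(f)-\Gamma(g)\le4L\mathcal R_N(\mathcal F)+\sqrt{\frac{2p^2\log(1/\delta)}{N}} .$$

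*Proof.* Changing one window changes the left side by at most $2p/N$, and $\mathbb E\Gamma(g)=0$. By McDiarmid's inequality, it suffices to show that $\mathbb E\sup_f\Gamma(f)\le4L\mathcal R_N(\mathcal F)$.

Introduce independent copies $S_i'$ and independent uniform signs $\sigma_i$. Jensen's inequality and the exchangeability of $S_i$ and $S_i'$ give
$$\mathbb E\sup_f\Gamma(f)\le\mathbb E\sup_f\frac1N\sum_i\sigma_i\bigl[\ell(f(S_i'))-\ell(f(S_i))\bigr]\le2\,\mathbb E\sup_f\frac1N\sum_i\sigma_i\,\ell(f(S_i)). \tag{6}$$

We remove $\ell$ as in Maurer (2016). For a fixed matrix $M$ and a random sign matrix $E$, the variable $X=\langle E,M\rangle$ has $\mathbb EX^2=\|M\|_F^2$ and $\mathbb EX^4\le3\|M\|_F^4$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then yields $\|M\|_F\le2\,\mathbb E|\langle E,M\rangle|$. So for any bounded family of numbers $a_f$ and any feature windows $Z_f$,
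$$\begin{aligned}
\mathbb E_\sigma\sup_f\,[a_f+\sigma\ell(Z_f)]&=\tfrac12\sup_{f,f'}\,[a_f+a_{f'}+\ell(Z_f)-\ell(Z_{f'})]\\
&\le\tfrac12\,\mathbb E_E\sup_{f,f'}\,\bigl[a_f+a_{f'}+2L\,|\langle E,Z_f-Z_{f'}\rangle|\bigr]\\
&=\mathbb E_E\sup_f\,[a_f+2L\langle E,Z_f\rangle].
\end{aligned}$$
In the last step, symmetry in $f$ and $f'$ removes the absolute value. The supremum then splits into two terms of equal mean, because $E$ and $-E$ have the same law.

Apply this for $i=1,\dots,N$ in turn, conditioning on the windows and all other signs. Each term $\sigma_i\ell(f(S_i))$ on the right of (6) is replaced by $2L\langle E_i,f(S_i)\rangle$, and the result is $4L\mathcal R_N(\mathcal F)$. ∎

*Proof of Theorem 1.* Use Lemma A.2 with $\ell=-H$, so that $\Gamma=R-\mathcal L$. Every minimizer $\hat f$ has $\mathcal L(\hat f)\le\mathcal L(g)$, and hence
$$R(\hat f)-R(g)\le\Gamma(\hat f)-\Gamma(g). \tag{7}$$
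This proves the bound with $R(g)$ in place of $\inf_f R(f)$. Now let $R(g)$ decrease to the infimum along a sequence. The events on which these bounds hold decrease, so their intersection has probability at least $1-\delta$. ∎

**Remark A.1.** Stopping at (6) gives the same results with $2\mathcal R_N(H\circ\mathcal F)$ in place of $4L\mathcal R_N(\mathcal F)$, and without Assumption 1(b). The proof of Song et al. (2025) passes through the same scalar complexity $\mathcal R_N(H\circ\mathcal F)$ and replaces it by $L\mathcal R_N(\mathcal F)$. Their bounds therefore follow from ours under any definition of $\mathcal R_N(\mathcal F)$ that justifies their replacement.

### A.3 Proof of Theorem 2

Let $\mu=\mathbb Ez$ and $w=z-\mu$. Since $\|z\|^2\le2B$, we have $\mathbb E\|w\|^2\le2B-\|\mu\|^2$ and $\|w\|^2\le2(2B+\|\mu\|^2)$. Multiplying these bounds gives $\mathbb E\|w\|^4\le8B^2$.

Let $w_1,\dots,w_n$ be the copies of $w$ in the window, with average $\bar w$. Then
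$$\hat\Sigma-\Sigma_f=\frac1n\sum_{j=1}^n\bigl(w_jw_j^\top-\Sigma_f\bigr)-\bar w\bar w^\top,$$
where the last term is absent under the convention $J=I$. The summands are independent and centered, so the mean squared Frobenius norm of their average is at most $\mathbb E\|w\|^4/n$. Also, $\mathbb E\|\bar w\bar w^\top\|_F=\mathbb E\|w\|^2/n$. Lemma A.1 and the Cauchy–Schwarz inequality now give
$$\mathbb E\,|h(\hat\Sigma)-h(\Sigma_f)|\le\kappa\,\mathbb E\|\hat\Sigma-\Sigma_f\|_F\le\kappa\left(\sqrt{\frac{8B^2}{n}}+\frac{2B}{n}\right)=b_n .\qquad∎$$

### A.4 Proof of Theorem 3

Theorem 2 gives the deterministic inequality $R(f)\le\mathcal L^*(f)+b_n$ for every $f$. Taking the infimum and substituting into Theorem 1 proves (4). The second bound follows from (3). ∎

### A.5 Proof of Theorem 4

Apply Lemma A.2 twice, with $g=f^\circ$ and failure probability $\delta/2$: to $\mathcal D_0$ with $\ell=-H$, and to $\mathcal D_1$ with $\ell=H$. Call the two deviations $\Gamma_0$ and $\Gamma_1$. As in (7),
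$$\tilde R(\tilde f)-\tilde R(f^\circ)\le\bigl[\Gamma_0(\tilde f)-\Gamma_0(f^\circ)\bigr]+\beta\bigl[\Gamma_1(\tilde f)-\Gamma_1(f^\circ)\bigr].$$
With probability at least $1-\delta$, the right side is at most the sum of the last two terms in the theorem. Theorem 2, applied under each distribution, gives
$$\tilde R(f^\circ)\le-\rho_0(f^\circ)+\beta\rho_1(f^\circ)+(1+\beta)b_n\le-cp+(1+\beta)b_n,$$
since $\beta\le1$ and $\rho_1\ge0$. ∎

**Remark A.2.** The two intermediate results of Song et al. (2025) that we bypassed can also be recovered. Their Corollary 1 states that $|\inf R-\inf\mathcal L^*|\le\xi_0^*(\delta)$, and this holds deterministically by Theorem 2 and (3).

Their Theorem 2 is the tail bound $|H(f(S))-\rho_0(f)|\le\xi(\delta)$, which they prove for mean-zero features with $J=I$. In that case $\mathbb E\|w\|^4\le4B^2$, so $\Psi=\max_i\|\Delta_{ii}\|_2+\|\Delta_{12}\|_2$, with $\Delta=\hat\Sigma-\Sigma_f$, has mean at most $B\sqrt{6/n}$. Changing one observation changes $\Psi$ by at most $B/n+2B/n$. By Lemma A.1 and McDiarmid's inequality, with probability at least $1-\delta$,
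$$|H(f(S))-\rho_0(f)|\le\frac{pB}{\lambda\sqrt n}\Bigl(\sqrt6+\sqrt{\tfrac92\log(1/\delta)}\Bigr)\le\frac{pB}{\lambda}\sqrt{\frac{8\log(6/\delta)}{n}}\le\xi(\delta).$$
The middle step uses Cauchy–Schwarz and $6/\log6+9/2<8$.

### A.6 Proof of Proposition 1

Following McShane (1934), define
$$h^-(\Sigma')=\max\Bigl\{0,\ \sup_{\Sigma\ \lambda\text{-regular}}\bigl[h(\Sigma)-\kappa\|\Sigma'-\Sigma\|_F\bigr]\Bigr\}.$$
This function is $\kappa$-Lipschitz everywhere. By Lemma A.1, $0\le h^-\le h$, and $h^-=h$ at $\lambda$-regular matrices.

Define $H^-$, $\mathcal L^-$ and $R^-$ using $h^-$ in place of $h$. By (5), $H^-$ is $L_0$-Lipschitz on all feature windows, and $h^-(\Sigma_f)=\rho_0(f)$. The proofs in A.2–A.4 therefore apply unchanged. With probability at least $1-\delta$, they give (4) for $R^-$, with $L=L_0$, at every minimizer of $\mathcal L^-$.

If the training windows of $\hat f$ have $\lambda$-regular sample covariances, then for every $f\in\mathcal F$,
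$$\mathcal L^-(\hat f)=\mathcal L(\hat f)\le\mathcal L(f)\le\mathcal L^-(f).$$
Thus $\hat f$ minimizes $\mathcal L^-$, and $R(\hat f)\le R^-(\hat f)$ completes the proof. ∎
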